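# Outer edge neurons in physics-informed radial basis networks: A semicircle law for the training rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed radial basis network (PIRBN) places some of its Gaussian neurons outside the computational domain, in a number chosen by experience. We determine how much these outer edge neurons can improve training. Consider a well-posed linear problem on a cube, with a fixed nonzero analytic solution and a loss in integral form. Let $b$ be the shape parameter, $s$ the margin filled by outer centres and $t$ the training time. When $\log b\ll\log t\ll b^2$, we prove that the expected loss of the infinite width PIRBN under gradient flow is $t^{-F(\sigma)+o(1)}$. Here $\sigma=\pi bs/\sqrt{2\log t}$, and $F$ is the distribution function of the semicircle law. The exponent is $1/2$ without outer neurons and saturates at $1$. In the same regime, the law also gives the sharp trade-off between error and weight size for finite networks whose shape parameters are asymptotic to $b$. In particular, the critical margin for accuracy $\varepsilon$ with subpolynomial weights is $(2/\pi)\sqrt{\log(1/\varepsilon)}/b$. This is $2/\pi$ times the previously known sufficient margin.

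*Keywords: Physics-informed radial basis network, neural tangent kernel, outer edge neurons, lower bounds, Wiener–Hopf factorisation*

## 1. Introduction

A physics-informed neural network (PINN) solves a partial differential equation (PDE) by minimising the residuals of the equation and its boundary conditions [2]. Its training is commonly studied through the neural tangent kernel (NTK) of Jacot et al. [3], which Wang et al. [4] carried over to PINNs.

Bai et al. [1] proposed the PIRBN, a single layer of Gaussian neurons with fixed centres and trainable amplitudes and shape parameters. For a model linear problem, they showed that its NTK is deterministic and constant at infinite width. They also observed that neurons centred outside the domain accelerate training, and they recommended 4 to 10 such *outer edge neurons*. Their theorems do not say how fast the loss decreases or how much the outer neurons can help.

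Boundary effects have a long history in radial basis function (RBF) methods. Fornberg et al. [5] found numerically that moving centres out of the domain reduces edge errors. Platte and Driscoll [6] analysed Gaussian interpolation by potential theory. Minh [7] showed that the native space of a fixed Gaussian on a domain contains no nonzero polynomial, so even very simple targets lack an exact representation of finite norm.

The closest work is that of Adcock, Huybrechs and Piret [8]. In one dimension, they bounded from above the least value of the error plus $\varepsilon$ times the coefficient norm. Their Lemma 4 discards distant centres once the margin exceeds $\sqrt{\log(1/\varepsilon)}/b$ to leading order, where each omitted Gaussian is already of size $\varepsilon$ on the domain. They illustrated the failure at zero margin numerically. Their bounds are non-asymptotic and cover Sobolev targets on specified grids. To our knowledge, neither the necessary margin nor the behaviour below it was known.

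We settle both questions for analytic solutions on cubes, in the regime (5) below. The contributions are as follows:

i) For well-posed linear problems with an integral loss, we find the exact training exponent of the infinite width PIRBN. It does not depend on the equation, the nonzero solution or the dimension. A version for high-frequency sinusoids holds up to the critical margin.

ii) We prove a sharp lower bound for networks with any number and placement of neurons within the margin, provided their shape parameters are asymptotic to $b$. It also constrains gradient flow for stable nonlinear problems.

iii) On sufficiently fine grids, we reduce the margin of [8] by the factor $2/\pi$ and prove that this factor is optimal.

iv) Outside regime (5), for fixed $b$ and $s$ and a sinusoidal solution, we show that the exponent at infinite width is eventually $1/2$, whatever the margin.

The main tool is an explicit approximate Wiener–Hopf factorisation of the Gaussian. It is in the spirit of the $g$-function method of Deift, Venakides and Zhou [9]. It also uses a rounding of the phase that is familiar from Beurling–Malliavin theory [10]. The passage to several dimensions uses Smolyak's construction [11].

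Section 2 fixes the model, Section 3 states the results, and Section 4 applies them to problems from [1]. Section 5 concludes. The proofs are in the appendices.

## 2. A recap of PIRBN and its NTK

### 2.1. Physics-informed radial basis network

Let $\Omega=[0,1]^n$ and $\Omega_s=[-s,1+s]^n$, where $s\ge0$ is the margin. A PIRBN is a function

$$u(x)=\frac1{\sqrt d}\sum_{i=1}^d a_i\,e^{-b_i^2|x-c_i|^2},\qquad c_i\in\Omega_s. \tag{1}$$

In [1], the centres are fixed and uniformly spaced, the $a_i$ start as independent $\mathcal N(0,1)$ variables, and all $b_i$ start at one value $b$.

For a linear problem with solution $u^*$, the loss has the form $\mathcal L=\frac12\|\mathcal A(u-u^*)\|^2$. The linear map $\mathcal A$ collects the differential and boundary operators and takes values in a Hilbert space. We assume that, for fixed $C$ and $M$,

$$C^{-1}\|v\|_{L^2(\Omega)}\le\|\mathcal Av\|\le C\|v\|_{C^M(\Omega)}\qquad\text{for all }v\in C^M(\Omega). \tag{2}$$

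This is our meaning of a well-posed problem with an integral loss. Sums over sample points are replaced by their dense limit.

### 2.2. Infinite width training

Give $\Omega_s$ its uniform probability measure. For $\theta=(\alpha,\beta)\in L^2(\Omega_s)^2$, put

$$J\theta(x)=\frac1{|\Omega_s|}\int_{\Omega_s}\big[\alpha(c)-2b|x-c|^2\beta(c)\big]e^{-b^2|x-c|^2}\,dc. \tag{3}$$

The two terms come from differentiating a neuron in its amplitude and in its shape parameter, so $JJ^*$ is the limiting tangent kernel of (1). The limiting initial state is $u_0=\sum_jZ_jJ(q_j,0)$, where $(q_j)$ is an orthonormal basis and the $Z_j$ are independent standard normal variables.

Following Theorems 3.1.1, 3.1.3 and 3.1.4 of [1], we define the *infinite width PIRBN* as $u_0+J\theta(t)$, where $\theta$ follows the gradient flow of $\mathcal L$ from $0$. With $\mathbf K=(\mathcal AJ)(\mathcal AJ)^*$, its loss is

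$$\mathcal L(t)=\tfrac12\big\|e^{-t\mathbf K}\mathcal A(u_0-u^*)\big\|^2. \tag{4}$$

## 3. The semicircle law

A PIRBN is local when $b$ is large. We therefore let $t\to\infty$, with $b=b(t)$ and $s=s(t)\in[0,1]$, under the conditions

$$\log b=o(\log t),\qquad \log t=o(b^2). \tag{5}$$

Two kinds of solution are considered.

**Case I.** $u^*\not\equiv0$ is fixed and real-analytic on a neighbourhood of $\Omega$. Set $\lambda=\log t$.

**Case II.** $u^*=\cos(\omega\cdot x+\vartheta)$, where $\omega$ and $\vartheta$ may depend on $t$ and $|\omega|\ge1$. Set $\lambda=\log t-|\omega|^2/(2b^2)$, and assume $\lambda>0$.

In both cases, define

$$\sigma=\frac{\pi bs}{\sqrt{2\lambda}},\qquad F(\sigma)=\frac2\pi\int_{-\infty}^{\sigma}\sqrt{(1-y^2)_+}\,dy. \tag{6}$$

Thus $F(\sigma)=\frac12+\frac1\pi\big(\arcsin\sigma+\sigma\sqrt{1-\sigma^2}\big)$ for $0\le\sigma\le1$, and $F(\sigma)=1$ for $\sigma\ge1$.

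### 3.1. Training rate via the NTK theory

**Theorem 3.1.1.** *Assume (2) and (5). In Case I, the infinite width PIRBN satisfies*

$$\mathbb E\,\mathcal L(t)=t^{-F(\sigma)+o(1)}.$$

*In Case II, if $\sigma\le1$, it satisfies $\mathbb E\,\mathcal L(t)=e^{-\lambda F(\sigma)}\,t^{o(1)}$.*

*Proof.* See Appendix B.2.

**Remark 3.1.2.** In Case I, an expected loss $\varepsilon^2$ takes time $\varepsilon^{-4+o(1)}$ without outer neurons and $\varepsilon^{-2+o(1)}$ when $\sigma\ge1$. Outer neurons can therefore reduce the training time to its square root, and no further. Any fixed number of outer layers spaced $O(1/b)$ apart gives $\sigma\to0$ and leaves the exponent at $1/2$.

The next result follows a single configuration for all time.

**Theorem 3.1.3.** *Assume (2), and fix $b>0$, $s\ge0$ and $u^*=\cos(\omega\cdot x+\vartheta)$ with $\omega\ne0$. Then the infinite width PIRBN satisfies $\mathbb E\,\mathcal L(t)=t^{-1/2+o(1)}$ as $t\to\infty$.*

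*Proof.* See Appendix B.3.

### 3.2. Finite networks and the critical margin

The obstruction is also present at finite width, whatever the optimiser and the sample points. Write $W(u)=d^{-1/2}\sum_i|a_i|$ for the total weight of (1). Call a family of networks *admissible* if its centres lie in $\Omega_s$ and $\max_i|b_i/b-1|\to0$. The number and placement of the centres are otherwise arbitrary.

**Theorem 3.2.1.** *Assume (5) and Case I or II. Every admissible family satisfies*

$$\|u-u^*\|_{L^2(\Omega)}^2+\frac{W(u)^2}{t}\ \ge\ e^{-\lambda F(\sigma)}\,t^{-o(1)}. \tag{7}$$

*The bound is attained, up to a factor $t^{o(1)}$, on sufficiently fine uniform grids with all $b_i=b$.*

*Proof.* See Appendix B.1.

**Corollary 3.2.2.** *Assume Case I, and let (5) hold with $t=\varepsilon^{-2}$. An admissible family with $L^2$ error at most $\varepsilon^{1-o(1)}$ and $W(u)\le\varepsilon^{-o(1)}$ exists if and only if*

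$$\liminf\frac{bs}{\sqrt{\log(1/\varepsilon)}}\ge\frac2\pi. \tag{8}$$

*If $s=0$, every admissible family with error at most $\varepsilon$ has $W(u)\ge\varepsilon^{-1+o(1)}$.*

*Proof.* By Theorem 3.2.1, the first family exists exactly when $F(\sigma)\to1$, which is (8). For the second claim, apply (7) with $t=\varepsilon^{-4+\delta}$ and $F(0)=1/2$. Then let $\delta\downarrow0$. ∎

**Corollary 3.2.3.** *Assume (5) and Case I. Train all $a_i,b_i$ in (1) by gradient flow on any smooth loss with $\mathcal L\ge c\|u-u^*\|^2_{L^2(\Omega)}$, where $c>0$ is fixed. The PDE may be nonlinear. Suppose that $\|a(0)\|_2\le t^{o(1)}$ and that the networks at time $t$ are admissible. If, for a fixed $p\in[0,1]$,*

$$\mathcal L(\tau)\le t^{o(1)}(1+\tau)^{-p}\quad\text{uniformly for }0\le\tau\le t,$$

*then $p\le\liminf F(\sigma)$.*

*Proof.* By the energy identity and the Cauchy–Schwarz inequality, the parameters move by at most $\sqrt{(\tau'-\tau)\mathcal L(\tau)}$ during $[\tau,\tau']$. Summing over dyadic intervals gives $W(u)\le\|a(t)\|_2\le t^{(1-p)/2+o(1)}$. The left side of (7) is then at most $t^{-p+o(1)}$. ∎

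**Remark 3.2.4.** Some restriction on the $b_i$ is necessary, since one neuron with $b_i=0$ represents a constant exactly. The condition on $a(0)$ holds with probability tending to one when $d$ is polynomial in $b$.

## 4. Examples

### 4.1. 1D Poisson equation

The basic test problem of [1] has solution $\sin(2\mu\pi x)$ and $\mathcal Av=(v'',v(0),v(1))$. Integrating twice gives (2), so all three theorems apply. Table 1 lists the exponents in Case I.

**Table 1.** Exponents given by Theorem 3.1.1.

| $\sigma$ | 0 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|
| Loss exponent $F(\sigma)$ | 0.500 | 0.657 | 0.804 | 0.928 | 1 |
| Power of $1/\varepsilon$ in the time to reach loss $\varepsilon^2$ | 4 | 3.04 | 2.49 | 2.16 | 2 |

Take the spacing $0.02$ used in [1] and $\varepsilon=10^{-3}$. The margin (8) then corresponds to 8.4 neurons per side for $b=10$, and to 3.3 for $b=25$. These values are close to the empirical recommendation of [1]. They are only evaluations of an asymptotic formula, and carry no guarantee at those parameters.

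### 4.2. 1D nonlinear spring equation

The initial value problem $u''+4u+\sin u=f$ in [1] has the analytic solution $x\sin x$. Since the sine is Lipschitz, Grönwall's inequality bounds the squared $L^2$ error by a constant times the integral loss. Corollary 3.2.3 therefore applies once the interval is rescaled to $[0,1]$.

## 5. Conclusion

In regime (5), the benefit of outer edge neurons is described exactly by the semicircle distribution function. For analytic solutions, the training exponent at infinite width rises from $1/2$ to $1$, and it reaches $1$ at the margin $\sqrt{2\log t}/(\pi b)$. The same function limits finite networks whose shape parameters remain close to their initial value.

The results determine exponents and leave the factors $t^{o(1)}$ open. They do not give the coarsest grid on which the critical margin suffices. Curved domains, other RBFs and strongly varying shape parameters are also not covered.

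## Appendix A. Constructions at the boundary

### A.1. Notation

We write $X\lesssim Y$ for $X\le t^{o(1)}Y$, uniformly in the free parameters. A quantity is *negligible* if it is $O(t^{-j})$ for every $j$. By (5), fixed powers of $b$ and $\log t$ are $\lesssim1$.

We use the variable $y=bx$ and keep the names of functions. This changes norms only by powers of $b$. Put

$$Q=[0,b]^n,\quad S=bs,\quad Q_S=[-S,b+S]^n,\quad G(y)=e^{-y\cdot y},\quad \kappa=\sqrt{2\log t},\quad \eta=\kappa\sqrt{\kappa/b}.$$

Then $\eta=o(\kappa)$ and $1/\eta\lesssim1$, and $e^{-c\eta b}$ is negligible for each fixed $c>0$. The Fourier transform is $\hat f(\xi)=\int f(y)e^{-i\xi y}dy$. In one dimension, $\hat G=\sqrt\pi e^{-\xi^2/4}$.

For $r\ge0$ and real $S$, define

$$I(r,S)=\frac12\int_{-\infty}^S\sqrt{(r^2-\pi^2\tau^2)_+}\,d\tau=\frac{r^2}4F\Big(\frac{\pi S}r\Big).$$

This function is continuous, homogeneous of degree two and nondecreasing in $r$. It satisfies

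$$I(r,S)+I(r,-S)=r^2/4. \tag{A.1}$$

### A.2. A one-dimensional profile

The following lemma allows both signs of $S$. Positive $S$ will give the lower bounds, and negative $S$ the upper bounds. The two match because of (A.1).

**Lemma A.1.** *Let $w\in\mathbb R$, $r\ge0$, $k=\sqrt{w^2+r^2}\le\kappa$ and $|S|\le\kappa$. There is a smooth $\varphi:\mathbb R\to\mathbb C$, supported in $[0,\infty)$, such that $\hat\varphi(w)=1$ and, for each fixed $j$,*

$$|\varphi^{(j)}(y)|\lesssim e^{I(r,S)-\eta y}\quad(y\ge0),\qquad |(G*\varphi)^{(j)}(y)|\lesssim e^{I(r,S)-k^2/4-\eta y}\quad(y\ge-S).$$

**Proof.** *Step 1: factorisation.* Let $S'$ be the point of $[-k/\pi,k/\pi]$ nearest to $S+1/b+\eta/2$. Put $m(\tau)=\sqrt{k^2-\pi^2\tau^2}$. For $z\notin\mathbb R$, let $R_\tau(z)=\sqrt{m(\tau)^2-z^2}$, with the principal root. Define

$$g_+(z)=\frac12\int_{S'}^{k/\pi}(R_\tau(z)+iz)\,d\tau,\qquad g_-(z)=-\frac12\int_{-k/\pi}^{S'}(R_\tau(z)-iz)\,d\tau$$

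in the upper and lower half-planes, respectively.

We have $(R_\tau+iz)(R_\tau-iz)=m(\tau)^2$. The first factor has the smaller modulus in the upper half-plane, and the second in the lower. Hence $g_\pm$ are bounded and analytic.

The boundary values of $R_\tau$ are

$$R_\tau(\xi\pm i0)=\sqrt{(m(\tau)^2-\xi^2)_+}\mp i\operatorname{sgn}(\xi)\sqrt{(\xi^2-m(\tau)^2)_+}.$$

Thus $\operatorname{Re}g_-\le0$ on $\mathbb R$. The area of a half-disc and the evenness of $m$ give

$$g_+(\xi)-g_-(\xi)=\frac{(k^2-\xi^2)_+}4-i\xi S'+ip(\xi),\qquad p(\xi)=\operatorname{sgn}(\xi)\int_0^{S'}\sqrt{(\xi^2-m(\tau)^2)_+}\,d\tau. \tag{A.2}$$

*Step 2: removing the phase $p$.* We construct a function $X$, analytic off $\mathbb R$, with $|X|\lesssim1$ and $|X(w-i\eta)|\gtrsim1$. We require that $H_\pm=e^{g_\pm}X$ satisfy

$$\big|e^{-\xi^2/4}H_-(\xi)-e^{-k^2/4}e^{i\xi S'}H_+(\xi)\big|\lesssim e^{-k^2/4}\quad\text{for almost every }\xi\in\mathbb R. \tag{A.3}$$

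If $S'\ge0$, take $X=1$. For $|\xi|\le m(S')$ we have $p=0$, so the difference vanishes. For $|\xi|>m(S')$ we have $\operatorname{Re}g_+=0$. By (A.2), both terms then have modulus at most $e^{-k^2/4}$.

If $S'<0$, then $p$ is odd and nonincreasing. On $[-k,k]$ it satisfies $|p(\xi)-p(\xi')|\le C\kappa^{3/2}|\xi-\xi'|^{1/2}$. Let $[\cdot]$ denote rounding towards zero. Put $\psi=p-2\pi[p/2\pi]$ on $[-k,k]$ and $\psi=0$ elsewhere, and define

$$X(z)=\exp\Big(-\frac1{2\pi}\int_{-k}^k\frac{\psi(y)}{y-z}\,dy\Big).$$

The Plemelj formula gives $X(\xi-i0)=e^{ip(\xi)}X(\xi+i0)$ almost everywhere on $(-k,k)$. So the difference in (A.3) vanishes there. For $|\xi|>k$ we have $\operatorname{Re}g_\pm=0$, and (A.3) follows once $|X|\lesssim1$ is known.

To bound $X$, extend $p|_{[-k,k]}$ to a function $\tilde p$ on $\mathbb R$ by its endpoint values. Since $p$ is nonincreasing and $p(k)\le0\le p(-k)$, the function $\psi-\tilde p$ is nondecreasing on $\mathbb R$. Consequently,

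$$\psi(\xi-u)-\psi(\xi+u)\le C\kappa^{3/2}u^{1/2}\qquad(u>0).$$

We apply this one-sided bound for $u\le\kappa^{-3}$. For larger $u$, we use $|\psi|\le2\pi\mathbf 1_{[-k,k]}$. The result is

$$\log|X(\xi+iv)|=\frac1{2\pi}\int_0^\infty\big(\psi(\xi-u)-\psi(\xi+u)\big)\frac{u\,du}{u^2+v^2}\le C\log\kappa.$$

Also $\big|\log|X(w-i\eta)|\big|\le\int_{-k}^k|y-w+i\eta|^{-1}dy=O(\log b)$. So $X$ has the required properties.

*Step 3: returning to physical space.* Fix a smooth probability density $\chi_1$ supported in $(0,1)$, and let $\chi(y)=b\chi_1(by)$. Define $\varphi_0$ by $\hat\varphi_0=H_-\hat\chi$. By the Paley–Wiener theorem, $\varphi_0$ is supported in $[0,\infty)$. Fourier inversion gives $\|\varphi_0^{(j)}\|_\infty\lesssim1$.

Likewise, the inverse transform of $e^{i\xi S'}H_+\hat\chi$ is supported in $(-\infty,-S'+1/b]$. Hence (A.3) gives

$$|(G*\varphi_0)^{(j)}(y)|\lesssim e^{-k^2/4}\qquad(y\ge-S-\eta/2), \tag{A.4}$$

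provided $S'\ge S+1/b+\eta/2$. Otherwise $S'=k/\pi$ and $g_+=0$. In that case $|e^{-\xi^2/4}H_-|\le e^{-k^2/4}$ on $\mathbb R$, and (A.4) holds for all $y$.

*Step 4: localisation and normalisation.* Put $\varphi_1=e^{-\eta y}\varphi_0$. Completing the square gives

$$(G*\varphi_1)(y)=e^{-\eta y+\eta^2/4}(G*\varphi_0)(y-\eta/2).$$

Moreover, $\hat\varphi_1(w)=(H_-\hat\chi)(w-i\eta)$. Here $\hat\chi(w-i\eta)\to1$, because $\kappa=o(b)$. The inequality $|\operatorname{Re}\sqrt A-\operatorname{Re}\sqrt B|\le\sqrt{|A-B|}$ yields

$$\operatorname{Re}g_-(w-i\eta)=-I(r,S')+O(\kappa\sqrt{\kappa\eta})=-I(r,S)+o(\kappa^2).$$

The last step uses $I(r,S')=I(r,S+1/b+\eta/2)$, which holds since $r\le k$. Therefore $|\hat\varphi_1(w)|\gtrsim e^{-I(r,S)}$, and $\varphi=\varphi_1/\hat\varphi_1(w)$ proves the lemma. ∎

### A.3. A test function

From now on, $S=bs\ge0$. Put $w=0$ in Case I and $w=\omega/b$ in Case II. Let $r^2=\kappa^2-|w|^2=2\lambda$ and $I=I(r,S)$, so that

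$$2I=\lambda F(\sigma).$$

We first recall a standard consequence of the cutoff construction in [12, §§1.4, 8.4].

**Lemma A.2.** *Let $f$ be fixed and real-analytic near a closed cube in the variable $x$. There is a measure $\mu$, supported in $|\omega|\le C\log t$ and of total variation $\lesssim1$, such that $\|f-\int e^{i\omega\cdot x}d\mu\|_{C^M}\le t^{-3}$ on the cube for large $t$.*

**Proof.** Let $m=\lceil4\log t\rceil$. Convolve the indicator of a slightly larger cube with $m$ smooth probability densities of radius $c/m$, where $c$ is small. This gives a cutoff $\chi_m$, equal to $1$ near the cube, with $|\partial^\alpha\chi_m|\le(Cm)^{|\alpha|}$ for $|\alpha|\le m$. Cauchy's estimates for $f$ and integration by parts give

$$|\widehat{\chi_mf}(\omega)|\le C\min\{1,(C'm/|\omega|)^m\}.$$

Truncating the inversion integral at $|\omega|=eC'm$ leaves an error $O(m^{n+M}e^{-m})$. ∎

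**Lemma A.3.** *For any prescribed $\gamma=o(\kappa)$, there is a smooth $\Psi$ supported in $Q$ such that*

$$\Big|\int\Psi u^*\Big|\gtrsim1,\qquad\|\Psi\|_\infty\lesssim e^I,\qquad|(G*\Psi)(c+z)|\lesssim t^{-1/2}e^I$$

*for all $c\in Q_S$ and $z\in\mathbb C^n$ with $|z|\le\gamma$.*

**Proof.** Apply Lemma A.1 with margin $\min(S,\kappa)$, which does not change $I$. Use the parameters $(-w_1,r)$ to obtain $\varphi_1$, and $(-w_i,0)$ to obtain $\varphi_i$ for $i\ge2$. Then $|G*\varphi_i|\lesssim\beta_i$ on $[-S,\infty)$, where

$$\beta_1=e^{I-(w_1^2+r^2)/4},\qquad\beta_i=e^{-w_i^2/4}\ \ (i\ge2).$$

If $S>\kappa$, the points $y\le-\kappa$ are covered by the direct bound $e^{-\kappa^2}\|\varphi_i\|_1\lesssim t^{-3/2}$. Each $\beta_i$ lies in $[t^{-1/2},1]$, and their product is $t^{-1/2}e^I$.

The function $G*\varphi_i$ is entire, with modulus at most $e^{(\operatorname{Im}z)^2}\|\varphi_i\|_1$. This is at most $t^3$ when $|\operatorname{Im}z|\le\kappa$. For $c\ge-S$, apply the two-constants theorem in the disc $|z-c|<\kappa$ slit along $[c,c+\kappa)$. At distance $o(\kappa)$ from $c$, the circle has harmonic measure $o(1)$. So the bound $\lesssim\beta_i$ persists at such complex points.

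Fix $\rho\in(0,1]$ and a smooth $\zeta$ equal to $1$ on $(-\infty,\rho/2]$ and to $0$ on $[\rho,\infty)$. Put $\Phi(y)=\prod_i\varphi_i(y_i)\zeta(y_i/b)$. The cutoff has a negligible effect. Therefore

$$\int\Phi e^{iw\cdot y}\,dy=1+o(1),\qquad\|\partial^\alpha\Phi\|_\infty\lesssim e^I,$$

and $|G*\Phi|\lesssim t^{-1/2}e^I$ on every complex $o(\kappa)$-neighbourhood of $Q_S$. Cauchy's estimates give the same bound for derivatives of $G*\Phi$ of fixed order.

In Case II, choose $j$ with $|w_j|\ge1/(b\sqrt n)$, and set $\Psi=(-\partial_j+iw_j)\Phi$. The claim follows by integration by parts from

$$(\partial_j+iw_j)u^*=iw_je^{i(w\cdot y+\vartheta)}. \tag{A.5}$$

In Case I, analyticity gives a multi-index $\alpha$ with $\partial_x^\alpha u^*(0)\ne0$. Choose $\rho$ so that $f=1/\partial_x^\alpha u^*$ is analytic near $[0,\rho]^n$, and set $\Psi=\partial_y^\alpha(f\Phi)$. Then $|\int\Psi u^*|=b^{-|\alpha|}(1+o(1))$ and $\|\Psi\|_\infty\lesssim e^I$.

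For the last bound, expand $f$ by Lemma A.2. Its scaled frequencies $v$ satisfy $|v|=O(\kappa^2/b)=o(\kappa)$, and

$$\big(G*(e^{iv\cdot y}\Phi)\big)(z)=e^{iv\cdot z-|v|^2/4}\,(G*\Phi)(z+iv/2).$$

Hence $|G*(f\Phi)|\lesssim t^{-1/2}e^I$ on every complex $o(\kappa)$-neighbourhood of $Q_S$. Cauchy's estimates finish the proof. ∎

### A.4. A matching approximation

For $f\in C^M(Q)$, define the continuous seminorm

$$V(f)=\inf_a\big\{\|G*a-f\|_{C^M(Q)}+t^{-1/2}\|a\|_\infty\big\},$$

where $a$ is continuous on $Q_S$ and zero outside it.

**Lemma A.4.** $V(u^*)\lesssim e^{-I}$.

**Proof.** We may assume $S\le\kappa$, since a larger margin does not change $I$. An approximant for the smaller box extends continuously to the larger one with arbitrarily small change.

*One dimension.* Let $w^2+r^2\le\kappa^2$. Take $\varphi$ from Lemma A.1 with margin $-S$, and put

$$D_0(y)=e^{-iwS}\int_0^\infty e^{-iwz}\varphi(y+S+z)\,dz,\qquad D_1(y)=e^{iwb}\,\overline{D_0(b-y)}.$$

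Since $\hat\varphi(w)=1$, we have $D_0(y)=e^{iwy}$ for $y\le-S$. Lemma A.1 and (A.1) give

$$|D_0(y)|\lesssim e^{I(r,-S)-\eta y_+}\quad(y\in\mathbb R),\qquad|(G*D_0)^{(j)}(y)|\lesssim e^{-w^2/4-I(r,S)}\quad(y\ge0).$$

The reflected statements hold for $D_1$. Thus $\pi^{-1/2}e^{w^2/4}(e^{iwy}-D_0-D_1)$ is negligible outside $[-S,b+S]$. Its restriction $a_{w,r}$ to that interval satisfies

$$\|a_{w,r}\|_\infty\lesssim e^{w^2/4+I(r,-S)},\qquad\|G*a_{w,r}-e^{iwy}\|_{C^M[0,b]}\lesssim e^{-I(r,S)}. \tag{A.6}$$

*Several dimensions.* Let $|w|^2+r^2=\kappa^2$. Put $N=\lceil\kappa^2\rceil$ and $r_j=r\sqrt{j/N}$ for $0\le j\le N$. Since $S\ge0$ and $F$ is nondecreasing,

$$I(r_j,S)\ge\frac jN I(r,S),\qquad I(r_j,-S)\le\frac jN I(r,-S).$$

For the coordinate $i$, put $\Delta_0^i=a_{w_i,r_0}$ and $\Delta^i_j=a_{w_i,r_j}-a_{w_i,r_{j-1}}$. Put $U^i_j=G*\Delta^i_j$ for $j\le N$, and $U^i_{N+1}=e^{iw_iy}-G*a_{w_i,r}$. Since $I(r,S)/N\le1$, (A.6) gives

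$$\|\Delta_j^i\|_\infty\lesssim e^{w_i^2/4+jI(r,-S)/N},\qquad\|U_j^i\|_{C^M}\lesssim e^{-jI(r,S)/N}.$$

Let $a=\sum_{j_1+\dots+j_n\le N}\bigotimes_i\Delta^i_{j_i}$. The error $e^{iw\cdot y}-G*a$ is the sum of $\bigotimes_iU^i_{j_i}$ over $0\le j_i\le N+1$ with $\sum_ij_i>N$. Each sum has at most $(N+2)^n\lesssim1$ terms. Therefore

$$\|G*a-e^{iw\cdot y}\|_{C^M(Q)}\lesssim e^{-I(r,S)},\qquad\|a\|_\infty\lesssim e^{|w|^2/4+I(r,-S)}=t^{1/2}e^{-I(r,S)}.$$

This proves Case II.

In Case I, expand $u^*$ by Lemma A.2. Its scaled frequencies are $o(\kappa)$, so the corresponding values of $r$ satisfy $r^2=\kappa^2-o(\kappa^2)$. By (A.1) and monotonicity, $I(r,S)=I(\kappa,S)+o(\kappa^2)$. The triangle inequality for $V$ completes the proof. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 3.2.1

Write $b_i^2/b^2=1/(1+\delta_i)$, and choose a positive $\delta\to0$ with $|\delta_i|\le\delta$. For either sign of $\delta_i$,

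$$e^{-|y|^2/(1+\delta_i)}=\Big(\frac{1+\delta_i}\pi\Big)^{n/2}\int_{\mathbb R^n}G\big(y-\sqrt{\delta_i}\,z\big)e^{-|z|^2}dz.$$

Use Lemma A.3 with $\gamma=\delta^{1/4}\kappa$, and integrate a neuron against $\Psi$. The region $|z|\le\delta^{-1/4}\kappa$ contributes $\lesssim t^{-1/2}e^I$. The rest contributes at most

$$C\|\Psi\|_1\int_{|z|>\delta^{-1/4}\kappa}e^{-(1-\delta)|z|^2}dz,$$

which is negligible. Hence

$$1\lesssim\Big|\int\Psi u^*\Big|\le\Big|\int\Psi(u^*-u)\Big|+\Big|\int\Psi u\Big|\lesssim e^I\big(\|u-u^*\|_{L^2}+t^{-1/2}W(u)\big).$$

This is (7). For attainment, take the real part of the density $a$ from Lemma A.4, and replace $G*a$ by a sufficiently fine Riemann sum. Its total weight is $\lesssim\|a\|_\infty$. ∎

### B.2. Proof of Theorem 3.1.1

*Step 1: a regularised problem.* For a real or complex target $f$, define

$$\ell_f(t)=\|e^{-t\mathbf K}\mathcal Af\|^2,\qquad T_f(t)=\min_\theta\Big\{\|\mathcal A(J\theta-f)\|^2+\frac{\|\theta\|^2}t\Big\}=\langle\mathcal Af,(1+t\mathbf K)^{-1}\mathcal Af\rangle.$$

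For $t_1\ge t$, the spectral theorem gives

$$\ell_f(t)\le T_f(t),\qquad T_f(t_1)\le e^2\ell_f(t)+\frac{2t}{t_1}T_f(t). \tag{B.1}$$

For the second inequality, treat the eigenvalues below and above $1/t$ separately. In particular,

$$t_1T_f(t_1)\ge4\,tT_f(t)\quad\Longrightarrow\quad\ell_f(t)\ge\frac{T_f(t_1)}{2e^2}. \tag{B.2}$$

Since $|y|^2G=(\Delta G+2nG)/4$, formula (3) gives

$$\Big|\int\Psi\,J\theta\Big|\le C\|\theta\|\sup_{Q_S}\big(|G*\Psi|+|\Delta G*\Psi|\big). \tag{B.3}$$

Lemma A.3, Cauchy's estimates and (2) now show that, for every $\theta$,

$$1\lesssim e^I\big(\|\mathcal A(J\theta-u^*)\|+t^{-1/2}\|\theta\|\big).$$

Conversely, $G*a=J\theta$ for some $\theta$ with $\|\theta\|\lesssim\|a\|_\infty$. Lemma A.4 therefore gives

$$T_{u^*}(t)=e^{-2I}\,t^{o(1)}. \tag{B.4}$$

*Step 2: the random initial state.* By (4),

$$2\,\mathbb E\mathcal L(t)=\ell_{u^*}(t)+\mathcal R(t),\qquad\mathcal R(t)=\sum_j\ell_{J(q_j,0)}(t)\le\operatorname{tr}(\mathbf Ke^{-2t\mathbf K}).$$

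Truncate the exponential series in (3) after $\lceil C(b^2+\log t)\rceil$ terms, with $C$ large. By (2), this changes $\mathcal AJ$ by at most $1/t$ in Hilbert–Schmidt norm. The truncated operator has rank $R=O((b^2+\log t)^n)$. So the eigenvalues of $\mathbf K$ after the first $R$ sum to at most $t^{-2}$, and

$$\mathcal R(t)\le R/t+t^{-2}\lesssim1/t. \tag{B.5}$$

Since $2I\le\log t$, the upper bounds of the theorem follow from (B.1), (B.4) and (B.5). For the lower bounds, we may pass to subsequences and treat $\sigma\le1$ and $\sigma>1$ separately.

*Step 3: the lower bound for $\sigma\le1$.* Pass to a further subsequence with $r/\kappa\to r_0$ and $S/\kappa\to S_0$. Then $\pi S_0\le r_0$. By (A.1) and (B.4),

$$tT_{u^*}(t)=e^{|w|^2/2+2I(r,-S)}\,t^{o(1)}.$$

Fix $\delta>0$ and put $t_1=t^{1+\delta}$. This time also satisfies (5), with $r^2$ replaced by $r^2+\delta\kappa^2$. Since $\pi S_0\le r_0$, the integral defining $I$ shows that

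$$I\big(\sqrt{r_0^2+\delta},-S_0\big)>I(r_0,-S_0).$$

Thus the hypothesis of (B.2) eventually holds. It gives $\ell_{u^*}(t)\gtrsim T_{u^*}(t_1)\ge t^{-\delta}T_{u^*}(t)$. Letting $\delta\downarrow0$ proves the lower bound.

*Step 4: the lower bound for $\sigma>1$ in Case I.* It suffices to prove $\mathcal R(t)\gtrsim1/t$. Again put $t_1=t^{1+\delta}$, and let $\kappa_1=\sqrt{2\log t_1}$ and $\nu=\kappa/b$. Let $z$ be the displacement from the centre of $Q$, and define $q=e^{-\nu|z|^2+i\kappa_1z_1}$. A Gaussian integral gives

$$G*q=\Big(\frac\pi{1+\nu}\Big)^{n/2}e^{-\kappa_1^2/(4+4\nu)}\,\tilde q,\qquad\tilde q=\exp\frac{-\nu|z|^2+i\kappa_1z_1}{1+\nu}.$$

The prefactor is $t_1^{-1/2}t^{o(1)}$. The tails of $q$ and $\tilde q$ outside $Q$ are negligible, because $\nu b^2/\kappa^2\to\infty$.

Let $f=G*(q\mathbf 1_Q)$. Taking $\theta=0$ gives $T_f(t)\lesssim1/t_1$.

Next test with $\Psi=\overline{\tilde q}\,\mathbf 1_Q$. We have $\|\Psi\|_2\lesssim1$ and $|\int\Psi f|\gtrsim t_1^{-1/2}$. The same Gaussian integral, applied to $\overline{\tilde q}$, and (B.3) give $|\int\Psi J\theta|\lesssim t_1^{-1/2}\|\theta\|$. Hence $T_f(t_1)\gtrsim1/t_1$, and (B.2) yields $\ell_f(t)\gtrsim1/t_1$.

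Finally, $f=J(\alpha,0)$ with $\|\alpha\|\lesssim1$. Since the operator norm is at most the Hilbert–Schmidt norm, $\ell_f(t)\le\|\alpha\|^2\mathcal R(t)$. So $\mathcal R(t)\gtrsim t^{-1-\delta}$ for every $\delta>0$. ∎

### B.3. Proof of Theorem 3.1.3

Now $Q$, $Q_S$ and $w=\omega/b$ are fixed. Let $m$ be the largest even integer with $m^m\le t^{1/2}$. Then $m^m=t^{1/2+o(1)}$, and $C^m\lesssim1$ for every constant $C$. We first show that $T_{u^*}(t)=t^{-1/2+o(1)}$.

*Lower bound.* Take a smooth probability density supported in the interior of $Q$. Convolve it with $m$ copies of the uniform distribution on $[0,c_0/m]e_1$, where $c_0$ is small. The result $\psi_m$ is supported in $Q$ and satisfies $\|\partial_1^m\psi_m\|_{C^1}\le(Cm)^m$.

Put $\Phi=e^{|y|^2-iw\cdot y}\partial_1^m\psi_m$ and $\Psi=(-\partial_j+iw_j)\Phi$, where $w_j\ne0$. The power series of $\partial_1^me^{|y|^2}$ has only even powers and nonnegative coefficients. So (A.5) gives

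$$\Big|\int\Psi u^*\Big|=|w_j|\int\psi_m\,\partial_1^me^{|y|^2}\,dy\ge|w_j|\frac{m!}{(m/2)!}\gtrsim m^{m/2}.$$

On the other hand,

$$(G*\Phi)(c)=e^{-|c|^2}(2c_1-iw_1)^m\int\psi_m(y)\,e^{(2c-iw)\cdot y}dy.$$

This function and its derivatives up to order three are at most $C^m$ on $Q_S$. By (B.3), $m^{m/2}\lesssim m^m\|J\theta-u^*\|_{L^2}+\|\theta\|$ for every $\theta$. With (2), this gives $T_{u^*}(t)\gtrsim t^{-1/2}$.

*Upper bound.* We have

$$e^{iw\cdot y}=e^{-|y|^2}\int_{\mathbb R^n}e^{2c\cdot y}d\mu(c),\qquad d\mu=\pi^{-n/2}e^{|w|^2/4}e^{-|c|^2+iw\cdot c}\,dc.$$

Let $P$ be the polynomial of degree at most $m$ such that $\int_{Q_S}Pq\,dc=\int q\,d\mu$ for all polynomials $q$ of degree at most $m$. Expansion in Legendre polynomials gives $|q(c)|\le C^m(1+|c|)^m\|q\|_{L^2(Q_S)}$. Hence $\|P\|_{L^2(Q_S)}\le C^mm^{m/2}$.

Take $a=Pe^{|c|^2}\mathbf 1_{Q_S}$. In $G*a-e^{iw\cdot y}$, the Taylor terms of $e^{2c\cdot y}$ up to degree $m$ cancel. On $Q$, the remainder and its $y$-derivatives up to order $M$ are at most $C^mm^{-m}(1+|c|)^{m+1}e^{C|c|}$. Integrating against $|P|\,dc$ on $Q_S$ and against $|\mu|$ gives

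$$\|G*a-e^{iw\cdot y}\|_{C^M(Q)}\le C^mm^{-m/2}.$$

Thus $T_{u^*}(t)\lesssim m^{-m}+m^m/t\lesssim t^{-1/2}$.

Now (B.1) and (B.2), with $t_1=t^{1+\delta}$ and $\delta\downarrow0$, give $\ell_{u^*}(t)=t^{-1/2+o(1)}$. The proof of (B.5) is also valid for fixed $b$ and $s$, so the initial state contributes at most $t^{-1+o(1)}$. ∎
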